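# A field-averaged cross-validation formula for Bayesian linear regression with non-Gaussian data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kabashima, Obuchi and Uemura proposed a heuristic formula that computes the leave-one-out residuals of Bayesian linear regression from the full-data fit. We study it with exact posterior moments in place of their approximate ones. We prove that it becomes asymptotically exact once a weak random field is applied and the posterior mean and covariance are averaged over a small part of that field. This holds as the dimension $N$ grows, for every prior supported in a ball of radius $O(\sqrt N)$, and for i.i.d. data whose response and normalized feature projections are uniformly square integrable. The model may be wrong, and neither log-concavity nor replica symmetry is assumed. The formula recovers all but a vanishing fraction of the leave-one-out residuals of the averaged estimator. After clipping, it consistently estimates that estimator's prediction error.

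For a correct model with normalized features, we also determine when no field is needed. The formula holds for all priors with second moment $O(N)$, at almost all sample sizes proportional to $N$, if and only if a feature vector is asymptotically orthogonal to each of $N$ independent ones.

## I. Introduction

Let $D^M=\{(x_\mu,y_\mu)\}_{\mu=1}^M$ consist of independent copies of $(x,y)\in\mathbb R^N\times\mathbb R$. Given a prior $\pi$ and an inverse noise variance $\beta$, Bayesian linear regression uses the posterior

$$
P(dw\mid D^M)\propto e^{-\beta\,\mathrm{RSS}(w)}\pi(dw),\qquad \mathrm{RSS}(w)=\frac12\sum_{\mu=1}^M(y_\mu-x_\mu\cdot w)^2 .
$$

Write $m$ and $C$ for its mean and covariance. A typical prior is the sparse one, in which each coordinate has an atom at zero.

The hyper-parameters can be chosen by leave-one-out (LOO) cross-validation (CV), at the price of $M$ further fits. To avoid these, Kabashima, Obuchi and Uemura [1] approximated the $\mu$-th LOO residual by

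$$
\frac{y_\mu-x_\mu\cdot m}{1-\beta\,x_\mu^\top Cx_\mu},\tag{1}
$$

with $m$ and $C$ computed by the expectation consistent (EC) approximation. They found good agreement on synthetic data and on supernova spectra.

Even with exact $m$ and $C$, there are two reasons to doubt (1). First, it treats the *cavity law*, the law of $x_\mu\cdot w$ given the other observations, as Gaussian. With a singular prior and dependent non-Gaussian features, no classical central limit theorem applies. Second, CV is needed most when the model is wrong. The posterior may then split into distant states, whose weights change by order one when an observation is removed. This is replica symmetry breaking, and it invalidates the perturbative derivation of (1).

Our purpose is to show that one modification removes both difficulties. We apply a weak Gaussian field and average $m$ and $C$ over a small part of it. For bounded priors, and under a uniform integrability condition on the data, (1) is then asymptotically exact (Theorem 1). For a correct model, we identify the features for which (1) holds unmodified at almost all sample sizes (Theorem 2). At those sample sizes, and under the conditions of Theorem 1, the modification costs a correct model no prediction accuracy (Theorem 3).

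## II. Related work

For a Gaussian prior, (1) is the classical exact identity [2]. Gaussian cavity laws are the working hypothesis of adaptive mean field theory [3] and of LOO approximations for latent Gaussian models [4]. Obuchi and Sakata [5] observed that a related formula for nonconvex penalties becomes unstable in the phase with many solutions. The rigorous theory of approximate LOO in high dimension has concentrated on convex estimators [6]–[8].

Gaussianity of typical projections is a classical phenomenon [9]. Reeves [10] proved a conditional version for Gaussian directions, and Reeves and Pfister [11] used such a result for correctly specified regression with Gaussian features. Sáenz and Sur [12] describe posterior marginals in mismatched models. For convex estimators with non-Gaussian features, Yaakoubi et al. [13] obtain Gaussian fluctuations of predictions by assuming that the estimator is asymptotically Gaussian. We know of no published guarantee for (1) that allows a non-log-concave prior, a wrong model and general features together.

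Several of our tools are borrowed. Stabilizing an estimator by perturbing and averaging is Breiman's idea [14]. Weak Gaussian perturbations and integration by parts are standard for spin glasses [15], [16]. Reducing a covariance by Gaussian side information comes from [17], [18], and the passage from stability to consistency of LOO is classical [19].

## III. Cross-validation for general data

### A. The averaged formula

For $h\in\mathbb R^N$ let

$$
Z(h)=\int e^{-\beta\,\mathrm{RSS}(w)+h\cdot w}\pi(dw),\qquad m(h)=\nabla\ln Z(h),\qquad C(h)=\nabla^2\ln Z(h).
$$

The Gibbs free energy of [1] is the Legendre transform of $\ln Z$. In the nondegenerate case its minimizer is $m(0)$, and its inverse Hessian there is $C(0)$.

Take independent standard Gaussian vectors $g_0,g$, independent of the data, and put

$$
h=\sqrt t\,g_0+\sqrt s\,g,\qquad \bar m=\mathbb E_g\,m(h),\qquad \bar C=\mathbb E_g\,C(h).
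$$

Thus $g_0$ is drawn once and kept, while $g$ is averaged out. This amounts to replacing $\ln Z(\cdot)$ by $\mathbb E_g\ln Z(\cdot+h)$ in the Gibbs free energy. For $t=s=0$ we set $\bar m=m$ and $\bar C=C$.

Let $\bar m^{\setminus\mu}$ be computed without observation $\mu$, using the same $g_0$. The literal and approximate LOO residuals are

$$
e_\mu=y_\mu-x_\mu\cdot\bar m^{\setminus\mu},\qquad 
\hat e_\mu=\frac{y_\mu-x_\mu\cdot\bar m}{1-\beta\,x_\mu^\top\bar Cx_\mu},\tag{2}
$$

with $\hat e_\mu=\infty$ if the denominator vanishes. Define

$$
\Delta=\frac1M\sum_\mu\min(1,|\hat e_\mu-e_\mu|),\qquad 
\hat\epsilon_K=\frac1{2M}\sum_\mu\min(\hat e_\mu^2,K^2),
$$

$$
\epsilon_{\rm LOO}=\frac1{2M}\sum_\mu e_\mu^2,\qquad 
\epsilon_{\rm g}=\frac12\,\mathbb E_{x,y}(y-x\cdot\bar m)^2 .
$$

The last quantity is the prediction error on a new observation.

### B. Arbitrary models

Fix a finite function $\omega$ on $[0,\infty)$ with $\omega(L)\to0$ as $L\to\infty$. Our only assumption on the law of $(x,y)$ is the following.

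**(U)** $\mathbb E\,xx^\top\preceq I/N$. Moreover, $\mathbb E[\xi^2;\xi^2>L]\le\omega(L)$ for all $L$, both for $\xi=y$ and for $\xi=\sqrt N\,x\cdot v$ with any $|v|\le1$.

Bounded moments of any order above two suffice for the second requirement. The coordinates of $x$ may be dependent, $|x|$ need not concentrate, and $y$ may depend on $x$ in any way.

**Theorem 1.** *Fix $\omega$ and $R,\beta,t>0$. Let $\sup$ range over all data laws satisfying (U) and all priors supported in $\{|w|\le R\sqrt N\}$. For any sample sizes $M=M_N$,*

$$
\lim_{s\downarrow0}\ \limsup_{N\to\infty}\ \sup\ \mathbb E\Delta=0 .\tag{3}
$$

*If $M_N\to\infty$, then also*

$$
\lim_{K\to\infty}\ \limsup_{s\downarrow0}\ \limsup_{N\to\infty}\ \sup\ 
\mathbb E\big(|\hat\epsilon_K-\epsilon_{\rm LOO}|+|\hat\epsilon_K-\epsilon_{\rm g}|\big)=0 .\tag{4}
$$

By a diagonal argument, the errors also vanish along suitable sequences $t_N,s_N\to0$ and $K_N\to\infty$. Along these sequences, minimizing $\hat\epsilon_K$ over a fixed number of candidates $(\pi,\beta)$ attains the smallest of their prediction errors, up to $o(1)$. Both priors of [1], Bernoulli–Gaussian and Bernoulli–uniform, are covered after restriction to the ball.

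### C. Correct models

We call the model *correct* if $w^*\sim\pi$ and $y_\mu=x_\mu\cdot w^*+n_\mu$, where $n_\mu\sim\mathcal N(0,1/\beta)$ and $w^*$, the features and the noises are independent.

Fix $0<\alpha_1<\alpha_2$. In this subsection $M$ is uniform on the integers in $[\alpha_1N,\alpha_2N]$, independently of everything else. Convergence in probability then means convergence outside a set of $o(N)$ sample sizes.

We call the features *incoherent* if, for independent copies $x,x_1,\dots,x_N$,

$$
\max_{j\le N}|x\cdot x_j|\to0\quad\text{in probability}.
$$

Let $\varphi$ be the $\mathcal N(0,1/\beta)$ density. The distance $d(\nu,\nu')=\|\nu*\varphi-\nu'*\varphi\|_1$ metrizes weak convergence of probability measures on $\mathbb R$.

**Theorem 2.** *Let $t=s=0$. Suppose that $\mathbb E\,xx^\top\preceq I/N$ and that $|x|^2$ is uniformly integrable. Let $\nu$ be the centered conditional law of $x_M\cdot w^*$ given $(M,D^{M-1},x_M)$. The following are equivalent.*

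1. *The features are incoherent.*
2. *For every sequence of correct models with $\mathbb E|w^*|^2=O(N)$, we have $\inf_{v\ge0}d(\nu,\mathcal N(0,v))\to0$ in probability.*
3. *For every such sequence, $\Delta\to0$ in probability.*

Condition (U) implies incoherence, but incoherence is weaker. For example, let $x$ have $k$ entries $\pm k^{-1/2}$, with random positions and signs. Then $N\,\mathbb E(x\cdot x_1)^4\le k^{-2}+3/N$, so the features are incoherent however slowly $k$ grows.

**Theorem 3.** *Suppose that the model is correct, that (U) holds, and that $\pi$ is supported in $\{|w|\le R\sqrt N\}$. For a new feature vector $x$,*

$$
\lim_{t+s\to0}\ \limsup_{N\to\infty}\ \mathbb E\big(x\cdot(\bar m-m)\big)^2=0 .
$$

## IV. Proofs

Below, $x'$ is an independent copy of $x$, $|\cdot|_F$ is the Frobenius norm, and $W_2$ is the quadratic Wasserstein distance. Constants $c$ do not depend on $N$.

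### A. Gaussian projections along non-Gaussian directions

Let $p(x)=N\,\mathbb P(|x\cdot x'|>\eta\mid x)$. Chebyshev's inequality gives $p(x)\le|x|^2/\eta^2$. Under (U) this bound gains the factor $\omega(\eta^2N/|x|^2)$, which proves incoherence.

Incoherence in turn forces $p(x)\to0$ in probability, because $\mathbb P(\max_j|x\cdot x_j|\le\eta)\le\mathbb Ee^{-p(x)}$. It follows that, for every $L$,

$$
N\,\mathbb E\big[(x\cdot x')^4;\ |x|,|x'|\le L\big]\to0 .\tag{5}
$$

Indeed, the left side is at most $\eta^2+L^8\,\mathbb E[p(x);|x|\le L]$, and $\eta$ is arbitrary.

The first lemma says that a vector field whose energy is of the order of the dimension has an almost affine component along such a direction.

**Lemma 1.** *Let $x\in\mathbb R^n$ satisfy $|x|\le L$ and $\mathbb E\,xx^\top\preceq\kappa I/n$, and put $\lambda=n\,\mathbb E(x\cdot x')^4$. Let $g$ be an independent standard Gaussian vector. Let $f:\mathbb R^n\to\mathbb R^n$ be $C^1$, with Jacobian $J$ satisfying $\mathbb E|J(g)|_F^2\le\Xi n$. For $a\in\mathbb R$ set*

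$$
D_x(g)=x\cdot\big[f(g+ax)-f(g)-a\big(f(g+x)-f(g)\big)\big].
$$

*Then $\mathbb E\min(|D_x|,D_x^2)\le c(1+\Xi)\lambda^{1/4}$, where $c$ depends only on $a,L,\kappa$.*

*Proof.* We have

$$
D_x(g)=\int x^\top J(g+ux)\,x\ \rho(u)\,du,
$$

where $\rho$ is the signed indicator of the interval from $0$ to $a$, minus $a\mathbf 1_{[0,1]}$. In particular $\int\rho=0$.

Let $\psi_x$ be $D_x$ clipped to $[-1,1]$, so that $D_x\psi_x=\min(|D_x|,D_x^2)$. Put $\ell_v(g)=e^{v\cdot g-|v|^2/2}$. Recall that $\mathbb EF(g+v)=\mathbb E[F(g)\ell_v(g)]$ and $\mathbb E\ell_v^2=e^{|v|^2}$. Shifting $g$ gives

$$
\mathbb E[D_x\psi_x]=\mathbb E\operatorname{tr}\big(J(g)B(g)\big),\tag{6}
$$

where

$$
B=\mathbb E_x[b_x\,xx^\top],\qquad b_x(g)=\int\psi_x(g-ux)\,\ell_{ux}(g)\,\rho(u)\,du .
$$

Since $\ell_v\ell_{v'}=e^{v\cdot v'}\ell_{v+v'}$, another shift gives

$$
\mathbb E_g[b_xb_{x'}]=\iint e^{uu'x\cdot x'}\,\mathbb E_g\big[\psi_x(g+u'x')\,\psi_{x'}(g+ux)\big]\rho(u)\rho(u')\,du\,du' .
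$$

Replace the exponential by $1$, at a cost of at most $c|x\cdot x'|$. Next replace $\psi_x(g+u'x')$ by $\psi_x(g)$. The derivative of $D_x$ in direction $x'$ is a combination of three values of $x^\top Jx'$ at bounded shifts of the argument. By the shift formula and Cauchy–Schwarz, this replacement costs at most $c\,(\mathbb E_g(x^\top Jx')^2)^{1/2}$. What remains vanishes on integration over $u'$.

Now $\mathbb E(x\cdot x')^2\le\kappa^2/n$ and $\mathbb E(x^\top Jx')^2\le\kappa^2\Xi/n$. Hence

$$
\mathbb E|B|_F^2=\mathbb E\big[(x\cdot x')^2\,\mathbb E_g[b_xb_{x'}]\big]\le c\sqrt{\frac\lambda n}\ \frac{1+\sqrt\Xi}{\sqrt n}.
$$

Cauchy–Schwarz in (6) finishes the proof. ∎

**Lemma 2.** *Let $x\in\mathbb R^n$ satisfy $\mathbb E\,xx^\top\preceq\kappa I/n$ and (5), with $n$ in place of $N$. Let $Q$ be a random probability measure with finite Laplace transform, and let $\tau'$ be random in a fixed compact subset of $(0,\infty)$. Assume that $x$, $(Q,\tau')$ and a standard Gaussian vector $g$ are independent.*

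*Let $m$ and $C$ be the mean and covariance of $Q$ tilted by $e^{\sqrt{\tau'}g\cdot w}$. If $\mathbb E|C|_F^2=O(n)$, then the $W_2$ distance between the tilted law of $x\cdot w$ and $\mathcal N(x\cdot m,x^\top Cx)$ tends to zero in probability.*

*Proof.* Since $\mathbb P(|x|>L)\le\kappa/L^2$, we may replace $x$ by $x\mathbf 1_{|x|\le L}$. Let $\Lambda$ be the logarithmic Laplace transform of $\sqrt{\tau'}\,x\cdot(w-m)$. Regarding $m$ as a function of $g$,

$$
\Lambda'(a)=\sqrt{\tau'}\,x\cdot\big(m(g+ax)-m(g)\big).
$$

The Jacobian of $m$ is $\sqrt{\tau'}C$. Lemma 1, applied conditionally on $(Q,\tau')$, gives $\Lambda'(a)-a\Lambda'(1)\to0$ in probability for each $a$. The nonnegative variable $\Lambda'(1)$ is tight, since the shift formula bounds its mean by

$$
c\big(\mathbb E(x^\top Cx)^2\big)^{1/2}\le c\big(L^2\kappa\,\mathbb E|C|_F^2/n\big)^{1/2}.
$$

Consider a deterministic sequence of centered laws with $\Lambda'(a)\to av$ for all rational $a$. Monotonicity gives locally uniform convergence, so $\Lambda(a)\to va^2/2$. The laws therefore converge to $\mathcal N(0,v)$, together with all moments.

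Arguing by contradiction, a bound on $\Lambda'(1)$ and smallness of $\Lambda'(a)-a\Lambda'(1)$ at finitely many rationals thus ensure any prescribed $W_2$ accuracy. These conditions hold with probability arbitrarily close to one. ∎

The covariance hypothesis can always be arranged by revealing a little information. Let $W$ be a square integrable random vector, jointly distributed with a random element $S$. Let $\zeta_u=\sqrt u\,W+\tilde g$, with independent standard Gaussian noise $\tilde g$. We use two standard facts [17], [18]:

$$
I(W;\zeta_u\mid S)\le\frac u2\,\mathbb E|W|^2,\qquad 
\int_0^\infty\mathbb E|\mathrm{Cov}(W\mid S,\zeta_u)|_F^2\,du\le\mathbb E|W|^2 .\tag{7}
$$

The first is the Gaussian channel bound. The second holds because the integrand is minus the derivative of the minimum mean square error.

By *side information of level $\tau$* we mean $\zeta=(\tau',\zeta_{\tau'})$, with $\tau'$ independent and uniform on $[\tau,2\tau]$. By (7),

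$$
I(W;\zeta\mid S)\le\tau\,\mathbb E|W|^2,\qquad 
\mathbb E|\mathrm{Cov}(W\mid S,\zeta)|_F^2\le\mathbb E|W|^2/\tau .\tag{8}
$$

**Lemma 3.** *Fix $k\ge0$ and $\tau>0$. Let $W=(v^0,\dots,v^k)\in(\mathbb R^N)^{k+1}$ satisfy $\mathbb E|W|^2=O(N)$. Let $x$ be incoherent, with $\mathbb E\,xx^\top\preceq I/N$, and independent of $(W,S,\zeta)$. Given $(S,\zeta,x)$, the law of $(x\cdot v^0,\dots,x\cdot v^k)$ is within $W_2$ distance $o_{\mathbb P}(1)$ of the Gaussian law with the same mean and covariance.*

*Proof.* The conditional law of $W$ given $(S,\zeta)$ is the tilt by $e^{\sqrt{\tau'}\tilde g\cdot v}$ of

$$
Q(dv)\propto e^{\tau'W\cdot v-\tau'|v|^2/2}\,\mathbb P(W\in dv\mid S).
$$

The pair $(Q,\tau')$ is independent of $\tilde g$. By (8), Lemma 2 applies with the direction $(a_0x,\dots,a_kx)$, for any fixed coefficients $a_j$. So every fixed linear combination is asymptotically Gaussian.

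The conditional covariance matrices of the projections are tight. The Cramér–Wold theorem, with the same reduction to finitely many rational coefficients, gives the joint statement. ∎

### B. Self-averaging

We now work under the assumptions of Theorem 1, with $0<s\le t$ and $\sigma^2=t+s$. Let $P$ be any probability measure on $\{|w|\le R\sqrt N\}$. Write $\langle\cdot\rangle$ for the average under $P$ tilted by $e^{h\cdot w}$.

Define

$$
\mathcal A=\big\{A_b=N\,\mathbb E[b(x)\,xx^\top]:\ |b|\le1\big\}.
$$

These matrices are symmetric, with operator norm at most one. For any matrix $T$,

$$
\mathbb E_x|x^\top Tx|=\sup_{A\in\mathcal A}\frac{\operatorname{tr}(AT)}N.\tag{9}
$$

**Lemma 4.** *(a) For each $\delta>0$, the set $\mathcal A$ has a $\delta\sqrt N$-net $\mathcal A_\delta\subset\mathcal A$ in Frobenius norm, of size at most $n(\delta)$. The bound $n(\delta)$ depends only on $\delta$ and $\omega$.*

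*(b) Draw $w$ from $\langle\cdot\rangle$ and put $\xi_A=g\cdot Aw/(\sqrt s\,N)$. There is a function $\gamma$, depending only on $\omega,R,t$, such that $\gamma(s)\to0$ as $s\downarrow0$ and, for every $\delta$,*

$$
\limsup_{N\to\infty}\ \mathbb E\max_{A\in\mathcal A_\delta}\big|\xi_A-\mathbb E[\xi_A\mid g_0]\big|\le\gamma(s).
$$

*Proof.* (a) The variable $|x|^2$ is the average of the $N$ squared coordinates of $\sqrt N x$, so it is uniformly integrable. Conditioning on $x'$ and using (U), so is the kernel $N(x\cdot x')^2$.

For $q=b-\tilde b$,

$$
\frac{|A_b-A_{\tilde b}|_F^2}N=\mathbb E\big[q(x)q(x')\,N(x\cdot x')^2\big].
$$

Truncating the kernel at a large level $L$ changes this by an arbitrarily small amount. The truncated kernel has Hilbert–Schmidt norm at most $L$. So at most $L^2/\eta^2$ of its eigenvalues exceed $\eta$ in modulus.

If $\Pi$ projects onto their eigenfunctions, the truncated form is at most $L\|\Pi q\|_2^2+4\eta$. The vectors $\Pi b$ lie in a unit ball of bounded dimension, and a net of these vectors proves (a).

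(b) First fix $A\in\mathcal A$ and put $\eta_A=h\cdot Aw/N$. The function $F(h)=\ln\int e^{h\cdot w}dP$ is convex and $R\sqrt N$-Lipschitz. Let $a=\theta/\sqrt N$ with $0<\theta\le1$, and set

$$
f_\pm(h)=\pm\frac{F(h\pm aAh)-F(h)}{aN}.
$$

Then $f_-\le f_+$ and $\langle e^{\pm aN(\eta_A-f_\pm)}\rangle=1$. Consequently

$$
\langle|\eta_A-f_+|\rangle\le f_+-f_-+\frac2{aN}.
$$

Put $h'=h-aAh$. The Lipschitz bound gives

$$
|f_-(h)-f_+(h')|\le\frac{Ra|h|}{\sqrt N},\qquad |f_+(h)|\le\frac{R|h|}{\sqrt N}.
$$

For large $N$, the relative entropy of the Gaussian law of $h'$ with respect to that of $h$ is at most $ca^2|A|_F^2\le c\theta^2$. Pinsker's inequality and the Gaussian tails of $|h|$ and $|h'|$ give

$$
\mathbb E(f_+-f_-)\le cR\sigma\theta+o(1).
$$

As a function of $g$, $f_+$ is $3R\sqrt s/\theta$-Lipschitz. By the Gaussian Poincaré inequality, this bounds its standard deviation given $g_0$. Taking $\theta=(s/\sigma^2)^{1/4}$, we obtain

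$$
\mathbb E\big|\eta_A-\mathbb E[\eta_A\mid g_0]\big|\le cR(s\sigma^2)^{1/4}+o(1).\tag{10}
$$

The vector $g-\sqrt s\,h/\sigma^2$ is centered Gaussian, has covariance at most $I$, and is independent of $(h,w)$. Hence $\xi_A-\eta_A/\sigma^2\to0$ in $L^2$.

Finally, take a second mesh size $\delta'$. For $A\in\mathcal A_\delta$, let $A'$ be a nearest point of $\mathcal A_{\delta'}$. Then

$$
|\eta_A-\eta_{A'}|\le\frac{R\,|(A-A')h|}{\sqrt N}.
$$

The norm $|(A-A')h|$ has mean at most $\sigma\delta'\sqrt N$ and variance at most $4\sigma^2$, and there are boundedly many pairs $(A,A')$. Applying (10) only on $\mathcal A_{\delta'}$ therefore proves (b), with

$$
\gamma(s)=\frac R{\sigma^2}\inf_{\delta'>0}\Big\{2\sigma\delta'+c\,n(\delta')(s\sigma^2)^{1/4}\Big\}.\qquad∎
$$

### C. Proof of Theorem 1

By exchangeability, it suffices for (3) to consider $\mu=M$. Condition on $D^{M-1}$, let $P$ be its posterior without the field, and write $(x,y)$ for the last observation.

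We allow arbitrary sequences of $P$ and of data laws. All bounds that remain after $N\to\infty$ will be independent of these sequences, which gives the stated uniformity. We write $X\approx X'$ if $X-X'\to0$ in probability, uniformly, as $N\to\infty$ and then $s\downarrow0$.

Put $u=y-x\cdot w$. Let $\langle\cdot\rangle_+$ be $\langle\cdot\rangle$ reweighted by $e^{-\beta u^2/2}$, that is, the full-data posterior. Define

$$
Y=\langle e^{-\beta u^2/2}\rangle,\qquad e=\langle u\rangle,\qquad r=\langle u\rangle_+,\qquad H=\beta\big(\langle u^2\rangle_+-r^2\big),
$$

$$
V=\mathbb E_g\big[\langle ww^\top\rangle-\langle w\rangle\langle w\rangle^\top\big],\qquad \chi=x^\top Vx .
$$

Then $e_M=\mathbb E_ge$ and $\hat e_M=\mathbb E_gr/(1-\mathbb E_gH)$. We will use

$$
\langle u^2\rangle_+\le\langle u^2\rangle,\qquad e^{-\beta\langle u^2\rangle/2}\le Y\le1,\qquad \mathbb E\chi\le R^2 .\tag{11}
$$

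The first bound holds because the weight decreases in $u^2$, and the second by Jensen's inequality. By (U), $\langle u^2\rangle$ is uniformly integrable, even conditionally on $(g_0,g)$.

Since $\mathbb E_ge$ is tight, (3) follows from the two relations

$$
\mathbb E_ge\approx(1+\beta\chi)\,\mathbb E_gr,\qquad (1+\beta\chi)(1-\mathbb E_gH)\approx1 .\tag{12}
$$

To prove them, we compute one correlation by integrating by parts in two different ways.

*Step 1: integration by parts in the field.* Fix $k\ge1$. Draw independent replicas $w^1,\dots,w^k$ from $\langle\cdot\rangle$, and put

$$
u^j=y-x\cdot w^j,\qquad \psi=\prod_{j=1}^k e^{-\beta(u^j)^2/2}.
$$

We have $\langle\psi\rangle=Y^k$ and $x\cdot\nabla_hY=Y(e-r)$. Therefore

$$
s^{-1/2}\,\mathbb E_g\langle(x\cdot g)\psi\rangle=k\,\mathbb E_g[Y^k(e-r)].\tag{13}
$$

*Step 2: integration by parts in the projections.* Apply Lemma 3 with $W=(g,w^1,\dots,w^k)$ and $S=g_0$. Let $\mathbb E'$ denote conditional expectation given $(g_0,\zeta,x,y)$. Put $m_g=\mathbb E'g$, and let $C_j$ be the conditional cross-covariance of $g$ and $w^j$. Neither depends on $(x,y)$.

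A Gaussian vector $(X_0,\dots,X_k)$ satisfies

$$
\mathbb E[X_0\,\psi(X_1,\dots,X_k)]=\mathbb EX_0\,\mathbb E\psi+\sum_j\mathrm{Cov}(X_0,X_j)\,\mathbb E\partial_j\psi .
$$

Our $\psi$ and its derivatives $\beta u^j\psi$ are bounded Lipschitz functions of the projections, uniformly in $y$. Lemma 3 thus gives

$$
\mathbb E'[(x\cdot g)\psi]=(x\cdot m_g)\,\mathbb E'\psi+\sum_{j=1}^k x^\top C_jx\ \mathbb E'[\beta u^j\psi]+o_{\mathbb P}(1).\tag{14}
$$

All terms are uniformly integrable, because

$$
2|x^\top C_jx|\le\mathbb E'(x\cdot g)^2+\mathbb E'(x\cdot w^j)^2 .
$$

So the error in (14) also vanishes in $L^1$.

A law with mean $v$ has relative entropy at least $|v|^2/2$ with respect to the standard Gaussian. By (8),

$$
\mathbb E|m_g|^2\le2I(g;\zeta\mid g_0)\le2\tau(1+kR^2)N .\tag{15}
$$

The first term on the right of (14) is therefore $O(\sqrt\tau)$ in $L^1$.

*Step 3: identifying the covariance.* Gaussian integration by parts gives

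$$
V=s^{-1/2}\,\mathbb E_g\big[g\langle w\rangle^\top\big].
$$

By Bessel's inequality, $|V|_F^2\le R^2N/s$. Together with (8), this shows that $T=C_j/\sqrt s-V$ satisfies $\mathbb E|T|_F^2=O(N)$ for fixed $s,\tau,k$.

With $\xi_A$ as in Lemma 4 for $w=w^j$,

$$
\frac{\operatorname{tr}(AT)}N=\mathbb E'\xi_A-\mathbb E[\xi_A\mid g_0]-\frac{m_g\cdot A\,\mathbb E'w^j}{\sqrt s\,N}.
$$

In (9), replacing $\mathcal A$ by $\mathcal A_\delta$ costs at most $\delta|T|_F/\sqrt N$. Use Lemma 4(b) and (15), then let $N\to\infty$ and $\delta\to0$. This gives

$$
\limsup_{N\to\infty}\ \mathbb E\big|s^{-1/2}x^\top C_jx-\chi\big|\le\gamma(s)+c\sqrt{\tau/s}.\tag{16}
$$

*Step 4: the residual.* Divide (14) by $\sqrt s$, insert (16), and average over $\zeta$ given $(g_0,x,y)$. The variable $\chi$ is fixed under this averaging, and $\langle u^j\psi\rangle=Y^kr$. Compare with (13) and let $\tau\to0$. For every $k\ge1$,

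$$
\limsup_{N\to\infty}\ \mathbb E\Big|\mathbb E_g\big[Y^k\big(e-(1+\beta\chi)r\big)\big]\Big|\le c\,\gamma(s).
$$

The polynomial $1-(1-Y)^n$ has no constant term. Hence, for each $n$,

$$
\mathbb E_g\big[\big(1-(1-Y)^n\big)\big(e-(1+\beta\chi)r\big)\big]\approx0 .
$$

By (11), removing the polynomial factor changes the left side by at most

$$
(2+\beta\chi)\,\mathbb E_g\Big[\big(1-e^{-\beta\langle u^2\rangle/2}\big)^n\langle u^2\rangle^{1/2}\Big].
$$

This tends to zero in probability as $n\to\infty$, uniformly in $N$ and $s$. The first relation in (12) follows.

*Step 5: the denominator.* The response was arbitrary, so the first relation also holds with $y+a$ in place of $y$, for fixed $a\in(0,1]$. This increases $e$ by $a$ and leaves $\chi$ unchanged. Since $\partial r/\partial y=1-H$, subtraction gives

$$
(1+\beta\chi)\,\frac1a\int_0^a\big(1-\mathbb E_gH(y+a')\big)\,da'\approx1 .
$$

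We have $|\partial H/\partial y|\le c\langle|u|^3\rangle_+\le c/Y$ and $0\le H\le\beta\langle u^2\rangle$. By (11) and uniform integrability, $\mathbb E|H(y+a')-H(y)|\to0$ uniformly as $a'\to0$. Letting $a\to0$ proves the second relation in (12), and hence (3).

*Step 6: the prediction error.* Adding an observation changes $\bar m$ by

$$
\mathbb E_g\nabla_h\ln Y=s^{-1/2}\,\mathbb E_g[g\ln Y].
$$

Split $\ln Y$ according to whether $|\ln Y|\le L$. By Bessel's inequality, the bounded part contributes a vector of norm at most $L/\sqrt s$. By (11) and conditional uniform integrability, the rest contributes an expected norm of at most $\sqrt{N/s}$ times a quantity that vanishes as $L\to\infty$. So for fixed $s$ and any sample size, one observation changes the prediction at an independent point by $o(1)$ in $L^1$.

Let $q(v)=\min(v^2,K^2)/2$, and put

$$
U_\mu=q(e_\mu)-\mathbb E_{x,y}\,q(y-x\cdot\bar m^{\setminus\mu}).
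$$

This variable is bounded and has mean zero given $g_0$ and the other observations. For $\mu'\ne\mu$, let $U_\mu'$ be its version with observation $\mu'$ also removed. Then $\mathbb E[U_{\mu'}U_\mu']=0$, and $\mathbb E|U_\mu-U_\mu'|\to0$ by the stability just proved. Hence

$$
\mathbb E\Big(\frac1M\sum_\mu U_\mu\Big)^2\le\frac cM+o(1).
$$

Stability also lets us replace $\bar m^{\setminus\mu}$ by $\bar m$ in the second term of $U_\mu$. Thus the clipped LOO error and the clipped prediction error agree in the limit. By (3), both agree with $\hat\epsilon_K$.

Finally, the variables $(y-x\cdot w)^2$ with $|w|\le R\sqrt N$ are uniformly integrable. Letting $K\to\infty$ removes the clipping from the LOO error and the prediction error, which proves (4). ∎

### D. Proof of Theorem 2

Write $x=x_M$ and $e=e_M$. The second moment of $\nu$ has bounded expectation, so $(\nu,e)$ is tight. Given $\nu$, the residual $e$ has density $\nu*\varphi$. The numerator and denominator of $\hat e_M$ in (2) are $r_\nu(e)$ and $r_\nu'(e)$, where

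$$
r_\nu=-\beta^{-1}\big(\ln(\nu*\varphi)\big)' .
$$

Both are continuous functions of $(\nu,e)$. Statement 2 says that every subsequential limit in distribution of $\nu$ is almost surely a centered Gaussian, possibly degenerate.

*1 implies 2.* Let $\zeta$ be side information of level $\tau$ on $w^*$. By the chain rule and (8),

$$
\sum_{k\ge1}I(y_k;\zeta\mid D^{k-1},x_k)\le I(w^*;\zeta)\le c\tau N .
$$

Let $\rho$ and $\rho^\zeta$ be the uncentered cavity laws without and with $\zeta$. Since $M$ is uniform on a range of length proportional to $N$, Pinsker's inequality gives $\mathbb E\,d(\rho,\rho^\zeta)^2\le c\tau$.

By Lemma 3 with $k=0$, the law $\rho^\zeta$ is asymptotically Gaussian. As $\tau$ is arbitrary, the distance from $\rho$ to the set of Gaussian laws tends to zero. The same holds for $\nu$, because $d$ is translation invariant. The limits of $\nu$ are centered, since its second moments are tight.

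*2 implies 3.* If $\nu=\mathcal N(0,v)$, then $r_\nu(e)=e/(1+\beta v)$. So $r_\nu'>0$ and $r_\nu(e)/r_\nu'(e)=e$. Continuity and exchangeability give $\mathbb E\Delta\to0$.

*3 implies 2.* Statement 3 and the tightness of $r_\nu'(e)$ give $e\,r_\nu'(e)-r_\nu(e)\to0$ in probability. In any subsequential limit, $e$ still has the everywhere positive conditional density $\nu*\varphi$.

So almost surely $z\,r_\nu'(z)=r_\nu(z)$ for all real $z$. The smooth solutions of this equation are linear. Hence $\nu*\varphi$ is a centered Gaussian density, and characteristic functions show that $\nu$ is a centered Gaussian.

*2 implies 1.* Suppose that $\mathbb P(\max_j|x\cdot x_j'|>\eta)\ge p>0$ along a subsequence, where $x_1',\dots,x_N'$ are fresh copies of $x$. We build a prior from these copies.

Put $d_j=x_j'\mathbf 1_{|x_j'|\le L}$ and $a_j=x\cdot d_j$. We have

$$
\mathbb E\sum_j(x\cdot x_j')^2\mathbf 1_{|x_j'|>L}\le\mathbb E[|x|^2;|x|>L],\qquad \mathbb E\sum_ja_j^2\le1 .
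$$

So for a large fixed $L$, the event

$$
\Omega=\Big\{\max_j|a_j|>\eta,\ \ \sum_ja_j^2\le4/p\Big\}
$$

has probability at least $p/4$.

Given $(d_j)$, take the prior of $w^*=\varepsilon\sum_jb_jd_j$, with independent uniform signs $b_j$ and a fixed small $\varepsilon>0$. Statement 2 holds along every sequence of priors. It therefore holds uniformly over priors with second moment at most $\varepsilon^2L^2N$, and applies to this random prior.

We first show that the cavity mean is small. Let $\hat b$ be the posterior mean of $b$ given $D^{M-1}$. Pinsker's inequality, independence of the signs and the Gaussian channel bound give

$$
\mathbb E|\hat b|^2\le2I\big(b;D^{M-1}\mid(d_j),M\big)\le\beta\alpha_2\varepsilon^2N .
$$

The matrix $B=\mathbb E[\hat b\hat b^\top\mid(d_j)]$ satisfies $0\preceq B\preceq I$, so $|B|_F^2\le\operatorname{tr}B$. The Gram matrix $G=(d_i\cdot d_j)$ satisfies $\mathbb E|G|_F^2\le(L^4+1)N$. Thus the rescaled cavity mean $z=\sum_ja_j\hat b_j$ obeys

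$$
\mathbb Ez^2\le\frac{\mathbb E\operatorname{tr}(GB)}N\le c\,\varepsilon,\tag{17}
$$

where $c$ does not depend on $\varepsilon$.

On $\Omega$, choose the smallest $\theta>0$ with $\cos(\theta\max_j|a_j|)=0$. Then $\theta\le\Theta:=2/\eta$. Writing $\hat\nu$ for the characteristic function of $\nu$,

$$
0=\prod_j\cos(\theta a_j)=\mathbb E\big[e^{i\theta z}\,\hat\nu(\theta/\varepsilon)\mid x,(d_j)\big].\tag{18}
$$

Let $\varepsilon^2v$ be the variance of $\nu$. Variance is lower semicontinuous under weak convergence, so statement 2 gives

$$
\operatorname{Re}\hat\nu(\theta/\varepsilon)\ge e^{-\Theta^2v/2}-o_{\mathbb P}(1),
$$

uniformly for $|\theta|\le\Theta$. On $\Omega$ we also have $\mathbb E[v\mid x,(d_j)]\le4/p$.

Integrate (18) over $\Omega$, and use Jensen's inequality and (17). This yields

$$
\frac p4\,e^{-2\Theta^2/p}\le\Theta\sqrt{c\,\varepsilon}+o(1),
$$

which is false for small $\varepsilon$. ∎

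### E. Proof of Theorem 3

The field replaces $\pi$ by $\pi_h\propto e^{h\cdot w}\pi$. By Jensen's inequality,

$$
\mathbb E_h\,\mathrm{KL}(\pi\|\pi_h)=\mathbb E_h\ln\int e^{h\cdot w}d\pi\le\frac{(t+s)R^2N}2 .
$$

By data processing and the chain rule, the same quantity bounds the sum over sample sizes of the expected divergences between the two predictive laws. So the posterior laws $\rho$ and $\rho_h$ of $x\cdot w$ satisfy $\mathbb E\,d(\rho,\rho_h)^2\le c(t+s)$.

Their second moments have expectation at most $R^2$. The set of laws with second moment at most $L$ is $d$-compact, and the mean is continuous on it. Hence $x\cdot(m(h)-m)\to0$ in probability as $t+s\to0$, uniformly in large $N$.

Condition (U) upgrades this to convergence in $L^2$. Jensen's inequality over $g$ completes the proof. ∎

## V. Summary and discussion

We proved that the formula of [1], evaluated with field-averaged exact moments, is asymptotically exact for bounded priors and data satisfying (U). No assumption is made on the phase of the posterior or on the correctness of the model. For correct models and almost all proportional sample sizes, incoherence is necessary and sufficient for the unmodified formula to hold for all priors with second moment $O(N)$.

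The proof of Theorem 1 does not show that the cavity law is Gaussian, and one does not expect it to be under replica symmetry breaking. It shows that the *averaged* residual is affine in the response, which is all that (2) needs.

If the LOO posterior with the fixed field $\sqrt t\,g_0$ has $\mathbb E|C|_F^2=O(N)$, that is, bounded spin glass susceptibility, then averaging is unnecessary. Lemma 2 makes the cavity law Gaussian, and the argument for "2 implies 3" gives $\Delta\to0$ with $s=0$.

Three questions remain open. We do not control the EC approximation of the moments, and exact moments may be hard to compute in a glassy phase. We give no convergence rates, and hence no finite-size rule for choosing $t$, $s$ and $K$. Finally, for a wrong model we do not prove that the averaged estimator is close to the unperturbed posterior mean.

## References

[1] Y. Kabashima, T. Obuchi and M. Uemura, "Approximate cross-validation formula for Bayesian linear regression," arXiv:1610.07733, 2016.

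[2] D. M. Allen, "The relationship between variable selection and data augmentation and a method for prediction," *Technometrics*, vol. 16, 1974.

[3] M. Opper and O. Winther, "Adaptive and self-averaging Thouless–Anderson–Palmer mean-field theory for probabilistic modeling," *Phys. Rev. E*, vol. 64, 056131, 2001.

[4] A. Vehtari, T. Mononen, V. Tolvanen, T. Sivula and O. Winther, "Bayesian leave-one-out cross-validation approximations for Gaussian latent variable models," *J. Mach. Learn. Res.*, vol. 17, 2016.

[5] T. Obuchi and A. Sakata, "Cross validation in sparse linear regression with piecewise continuous nonconvex penalties and its acceleration," *J. Phys. A*, vol. 52, 2019.

[6] K. Rahnama Rad and A. Maleki, "A scalable estimate of the out-of-sample prediction error via approximate leave-one-out cross-validation," *J. R. Stat. Soc. B*, vol. 82, 2020.

[7] P. C. Bellec, "Simultaneous analysis of approximate leave-one-out cross-validation and mean-field inference," Parts I and II, arXiv:2501.02624 and arXiv:2611.21877.

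[8] H. Lin et al., "On the accuracy of approximate leave-one-out with blockwise nonsmooth regularization in high-dimensions," arXiv:2610.27502, 2026.

[9] P. Diaconis and D. Freedman, "Asymptotics of graphical projection pursuit," *Ann. Statist.*, vol. 12, 1984.

[10] G. Reeves, "Conditional central limit theorems for Gaussian projections," arXiv:1612.09252.

[11] G. Reeves and H. D. Pfister, "The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[12] M. Sáenz and P. Sur, "Characterizing finite-dimensional posterior marginals in high-dimensional GLMs via leave-one-out," arXiv:2601.00091, 2026.

[13] C. Yaakoubi, C. Louart, M. Tiomoko and Z. Liao, "Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization," arXiv:2604.03146, 2026.

[14] L. Breiman, "Heuristics of instability and stabilization in model selection," *Ann. Statist.*, vol. 24, 1996.

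[15] S. Ghirlanda and F. Guerra, "General properties of overlap probability distributions in disordered spin systems. Towards Parisi ultrametricity," *J. Phys. A*, vol. 31, 1998.

[16] M. Aizenman and P. Contucci, "On the stability of the quenched state in mean-field spin-glass models," *J. Stat. Phys.*, vol. 92, 1998.

[17] R. Eldan, "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation," *Probab. Theory Relat. Fields*, vol. 176, 2020.

[18] A. El Alaoui and A. Montanari, "An information-theoretic view of stochastic localization," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[19] O. Bousquet and A. Elisseeff, "Stability and generalization," *J. Mach. Learn. Res.*, vol. 2, 2002.
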